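# A Round-Trip Paradox of Staggered Work Hours in the Bottleneck Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A worker who chooses a start time also chooses a finishing time. We ask whether a longer menu of start times still helps once the trip home is counted. We consider identical workers, one bottleneck in each direction, and a working day of fixed official length. Relative to the value of time, presence outside official hours costs $\beta<1$ per unit time, and absence during them costs $\gamma$. We prove that the equilibrium cost is unique, and that adding start times never raises it at fixed demand if and only if $1/\beta=1+1/\gamma$. Usual calibrations have $1/\beta>1+1/\gamma$. In that case the worst-case ratio of the new cost to the old, over all menus and demands, is exactly
$$R=1+\frac12\Big(\frac1\beta-\frac1\gamma-1\Big)\Big(1-\frac{\beta}{2+\gamma}\Big).$$
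If, moreover, each peak has one uninterrupted queue, then *every* insertion between existing start times that initially looks attractive makes all commuters strictly worse off.

*Keywords:* bottleneck model; staggered work hours; evening commute; Braess paradox; telecommuting

## 1 Introduction

### 1.1 Background and Purpose

Sakai, Akamatsu and Satsukawa (2024) model staggered work hours (SWH) as a menu of official start times from which each worker picks freely. They find that SWH can raise the total commuting cost when it is combined with telecommuting (TLC), because it draws remote workers back to the road. Their paradox relies on this induced demand, and landlords gain from it. At fixed demand, a longer menu cannot hurt in their model, since it only lowers the envelope of the schedule delay cost functions.

Their model follows workers only on the way to work. A start time, however, also fixes the end of the working day. The two peaks are therefore tied together: each start time must be used by the same number of workers in both.

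This study asks whether adding start times can hurt once this tie is included, and by how much. To isolate the effect, we keep only the bottleneck next to the central business district (CBD). We also introduce no new preference parameter, taking the evening schedule delay cost to be the mirror image of the morning one.

We find that a longer menu can raise everyone's cost with no induced demand. In the standard range of preferences and with uninterrupted queues, this happens for every attractive insertion. As an interpretation, a worker who takes an inserted start time arrives early and leaves late. This takes morning capacity from the later shift and evening capacity from the earlier shift, much like the zigzag route of Braess (1968).

### 1.2 Related Literature and Contributions

The economics of SWH goes back to Henderson (1981). Takayama (2015) placed the choice of start time in the bottleneck model of Vickrey (1969), with productivity losses from staggering. Sakai et al. (2024) added TLC and a corridor with a land market. Sakai et al. (2026) treat continuously distributed preferred arrival times in the morning peak of that corridor.

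The evening commute was studied by Vickrey (1973), de Palma and Lindsey (2002) and, on a corridor, Fu et al. (2022). Zhang et al. (2005) and Gonzales and Daganzo (2013) link the two peaks, and Zhu et al. (2019) optimize official start times in an activity-based model. Elsewhere the evening cost is simply set equal to the morning cost (e.g., arXiv:2104.00938). To our knowledge, it has not been asked whether the round-trip cost is monotone in a menu from which workers choose freely.

Arnott et al. (1993) found a capacity paradox with two bottlenecks in series. For static networks, Roughgarden (2006) and Lin et al. (2011) bound the Braess ratio by the number of nodes and by the number of added links. Theorem 3 is modeled on those bounds.

Our contributions for this single-bottleneck model are as follows.

- We prove existence of equilibrium, and uniqueness of its cost and queues, for every finite menu.
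- For $1/\beta>1+1/\gamma$ and uninterrupted queues, we show that every attractive insertion is harmful (Theorem 1).
- We identify the preferences that are immune to the paradox, and find the exact worst case when $1/\beta\ge1+1/\gamma$ (Theorem 2).
- We give sharp bounds in terms of menu size (Theorem 3), and determine who bears the loss with and without TLC (Theorem 4).

Section 2 sets up the model. Sections 3 and 4 analyze the short- and long-term equilibria, Section 5 compares menus, and Section 6 concludes.

## 2 Model

### 2.1 Network and Workers

Locations $i=1,\dots,I$ have land areas $A_i$. Each worker occupies one unit of land, and the population is $\sum_iA_i$. All commuters pass one first-in-first-out point queue in each direction, with the same capacity. We normalize this capacity and the value of time to $1$.

Firms offer a *menu* $S=\{t_1<\dots<t_K\}$ with gaps $d_k=t_{k+1}-t_k$. Start time $t_k$ carries the finishing time $t_k+H$, where $H$ is long enough to separate the two peaks. Let
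$$c(t)=\max\{-\beta t,\gamma t\},\qquad 0<\beta<1,\quad\gamma>0.$$
Arriving at time $t$ costs $c(t-t_k)$, and leaving at time $t+H$ costs $c(t_k-t)$. We use the constants
$$\delta=\frac{\beta\gamma}{\beta+\gamma},\quad \phi=\frac{\beta}{\beta+\gamma},\quad \psi=\frac{\gamma(1-\beta)}{\beta+\gamma},\quad \nu=\frac{2-\beta}{\beta+\gamma},\quad \kappa=\psi-\phi=\delta\Big(\frac1\beta-\frac1\gamma-1\Big).$$

### 2.2 Short-term Model

Let $X>0$ be the commuting demand. Let $u(t)$ be the queueing delay for arrival at $t$, and $v(t)$ the delay for leaving at $t+H$. Both are nonnegative Lipschitz functions with bounded support. Let $q_k^M(t),q_k^E(t)\ge0$ be the corresponding flows of workers with start time $t_k$. Conservation requires
$$\int q_k^M\,dt=\int q^E_k\,dt=N_k,\qquad \sum_kN_k=X.\tag{1}$$
An evening commuter exits the queue at $t+H+v(t)$. The queueing conditions are therefore, almost everywhere,
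$$\sum_kq^M_k\le1\ \text{ with equality if }u>0,\qquad \sum_kq_k^E\le1+\dot v\ \text{ with equality if }v>0.\tag{2}$$
The best morning and evening costs for start time $t_k$ are
$$x_k=\min_t\{u(t)+c(t-t_k)\},\qquad y_k=\min_t\{v(t)+c(t_k-t)\}.\tag{3}$$
The choice of start time requires
$$x_k+y_k\ge\lambda,\quad\text{with equality if }N_k>0.\tag{4}$$

**Definition 2.1** (Short-term equilibrium). A short-term equilibrium is a collection $(q^M,q^E,u,v,\lambda)$ that satisfies (1)–(4), with $q_k^M$ and $q_k^E$ positive only at minimizers in (3).

### 2.3 Long-term Model

As in Sakai et al. (2024), a worker chooses a location $i$ and an office work ratio $h$, where $h=1$ without TLC and $h\in[0,1]$ with TLC. Utility is $\theta^R+h(\pi_i-\lambda)-r_i$. Here $\theta^R$ is the remote wage and $r_i$ is the rent. The term $\pi_i$ is the office wage premium net of round-trip free-flow time, with $\pi_1>\dots>\pi_I$ and $\pi_1>0$.

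**Definition 2.2** (Integrated equilibrium). In an integrated equilibrium, all locations are full, $r_I=0$, and every worker attains the maximal utility $\rho$. The demand $X$ is the sum of the office work ratios, and $\lambda$ is the short-term equilibrium cost at that demand.

## 3 Short-term Equilibrium

### 3.1 Existence and Uniqueness

We first describe the queues. Throughout, $|\cdot|$ denotes the measure of a set, and $a^+=\max\{a,0\}$.

**Lemma 3.1.** In every equilibrium,
$$u(t)=\max_k\,[x_k-c(t-t_k)]^+,\qquad v(t)=\max_k\,[y_k-c(t_k-t)]^+.\tag{5}$$
Moreover, $x_k=u(t_k)$, $y_k=v(t_k)$ and $x_k+y_k=\lambda$ for all $k$. We have $u+v\le\lambda$ everywhere, flows vanish where there is no queue, and $X=|\{u>0\}|=|\{v>0\}|$.

**Proof.** See Appendix B.1.

Let $N(U)$ be the number of commuters whose start time lies in the set $U$. Primes refer to a second equilibrium, possibly with a different menu and demand.

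**Lemma 3.2.** Let $a\ge0$, and let $U$ be either $\{u'-u>a\}$ or $\{v'-v>a\}$. If $U\neq\emptyset$, then $N'(U)>N(U)$.

**Proof.** See Appendix B.2.

**Proposition 3.1.** For every $S$ and $X>0$, an equilibrium exists and $(u,v,\lambda)$ is unique. The cost $\lambda=\lambda_S(X)$ is an increasing bijection of $(0,\infty)$ onto itself.

**Proof.** See Appendix B.3.

### 3.2 Balance between the Two Peaks

We treat the time outside $[t_1,t_K]$ as a $K$th gap with $d_K=\infty$, and read indices cyclically. Define
$$m_k=\frac{x_k}{\gamma}+\frac{x_{k+1}}{\beta},\quad e_k=\frac{y_k}{\beta}+\frac{y_{k+1}}{\gamma},\quad M_k=\min\{d_k,m_k\},\quad E_k=\min\{d_k,e_k\}.\tag{6}$$
By (5), the morning and evening queues last $M_k$ and $E_k$ within gap $k$.

The gap has a *morning break* if $m_k<d_k$ and an *evening break* if $e_k<d_k$. It is *closed* if it has neither. An equilibrium is *single-peaked* if all its finite gaps are closed.

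Let $\sigma_k=|\{t<t_k:u(t)>0\}|-|\{t<t_k:v(t)>0\}|$. Then
$$X=\sum_kM_k=\sum_kE_k,\qquad\sigma_{k+1}=\sigma_k+M_k-E_k.\tag{7}$$
Finally, put $\omega_k=\sigma_k-y_k$, $\Delta_k=y_{k+1}-y_k$, and
$$G_k=\omega_k+\nu\Delta_k+\phi M_k-\psi E_k.\tag{8}$$

**Lemma 3.3.** For every gap, $-\beta d_k\le\Delta_k\le\gamma d_k$, and
$$G_k\le0\ \text{ if }\Delta_k>-\beta d_k,\qquad G_k\ge0\ \text{ if }\Delta_k<\gamma d_k.\tag{9}$$
In particular, $G_k=0$ on every gap with a break.

**Proof.** See Appendix B.4.

**Lemma 3.4.** Let $\kappa>0$. Then $\omega_k>0$, $G_k\ge0$ and $\sigma_k\le(\kappa+\delta)\lambda/(2\delta)$ for all $k$.

**Proof.** See Appendix B.5.

### 3.3 Comparison with the Morning-only Cost

Let $W_S(\ell)=\sum_{k=1}^K\min\{d_k,\ell\}$. This is the measure of the union of $K$ translates of an interval of length $\ell$, one at each start time. The morning-only cost of Sakai et al. (2024) is $\overline c_S(X)=\delta W_S^{-1}(X)$, and it is nonincreasing in the menu.

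**Proposition 3.2.** Let $\kappa\ge0$, and let $R$ be as in the abstract. For every menu and demand,
$$2\,\overline c_S(X)\le\lambda_S(X)\le2R\,\overline c_S(X).$$

**Proof.** See Appendix B.6.

## 4 Long-term Equilibrium

The long-term problem depends on the queues only through $\lambda_S$.

**Proposition 4.1.** Without TLC, $X=\sum_iA_i$, $\rho=\theta^R+\pi_I-\lambda$ and $r_i=\pi_i-\pi_I$. With TLC, $(X,\lambda)$ is the unique solution of
$$\lambda=\lambda_S(X),\qquad\sum_{\pi_i>\lambda}A_i\le X\le\sum_{\pi_i\ge\lambda}A_i.$$
If also $\pi_I<\lambda$, then $\rho=\theta^R$ and $r_i=(\pi_i-\lambda)^+$.

**Proof.** See Appendix B.10.

## 5 Welfare Comparison

We compare menus $S\subset S'$. In the equilibrium for $S$, define the *apparent saving* of a new start time $s$ by
$$g(s)=\lambda-u(s)-v(s)\ge0.$$
This is what a single commuter would gain by switching to $s$ while the queues stay unchanged.

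### 5.1 Impact of Inserted Start Times

**Theorem 1.** Let $\kappa>0$, and suppose that the equilibrium for $(S,X)$ is single-peaked. Let $S'\supset S$ have the same first and last start times. If $g(s)>0$ for some $s\in S'\setminus S$, then
$$\lambda_{S'}(X)>\lambda_S(X).$$
Otherwise, the cost is unchanged.

**Corollary 5.1.** Let $\kappa>0$, $S=\{0,d\}$ and $2d\le X<(2-\beta)d/\kappa$. Adding any start times strictly between $0$ and $d$ raises the cost.

**Proof.** See Appendix B.7.

In the morning-only model, an insertion into an uninterrupted queue has no effect on the cost. The loss therefore comes entirely from the tie between the peaks. Appendix C gives an example.

### 5.2 Worst Case for Given Preferences

Let $\mathcal B(\beta,\gamma)$ be the supremum of $\lambda_{S'}(X)/\lambda_S(X)$ over all finite menus $S\subset S'$ and all $X>0$.

**Theorem 2.** (i) If $\kappa\ge0$, then $\mathcal B=R$. (ii) If $\kappa<0$, then $\mathcal B\ge1+|\kappa|/(\delta(2+\gamma))$. Consequently, adding start times never raises the cost if and only if $1/\beta=1+1/\gamma$.

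**Proof.** See Appendix B.8.

In particular, doubling the morning cost gives the right answer for all menus only when $\kappa=0$. The three calibrations below all have $\kappa>0$. The proof approaches $R$ with long menus that alternate between coarse and fine spacing.

| Calibration | $\beta$ | $\gamma$ | $R$ | Range of $X/d$ in Corollary 5.1 |
|---|---|---|---|---|
| Example in Sakai et al. (2024) | 0.3 | 0.6 | 1.295 | $[2,12.75)$ |
| Appendix C | 0.5 | 2 | 1.219 | $[2,7.5)$ |
| Small (1982), as in Arnott et al. (1990) | 0.609 | 2.377 | 1.095 | $[2,13.0)$ |

### 5.3 Worst Case for a Given Menu Size

The factor $R$ is unbounded as $\beta\to0$, but short menus limit the loss.

**Theorem 3.** Let $S$ have $K$ start times, and let $S'$ have $n$ more. At fixed demand:

(i) for all $\beta$ and $\gamma$, $\ \lambda_{S'}\le\lambda_S+\sum_{s\in S'\setminus S}g(s)\le(n+1)\lambda_S$;

(ii) if $\kappa\ge0$, $\ \lambda_{S'}\le\frac{K+1}2\lambda_S$.

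Neither $n+1$ nor $(K+1)/2$ can be replaced by a smaller factor that is independent of the preferences.

**Proof.** See Appendix B.9.

### 5.4 Impact with and without Telecommuting

**Theorem 4.** Suppose that $\lambda_{S'}(X)>\lambda_S(X)$ at the demand $X$ of the integrated equilibrium for $S$.

(i) Without TLC, adopting $S'$ lowers every worker's utility and leaves rents unchanged.

(ii) With TLC and $\pi_I<\lambda$, utility is unchanged, $X'\le X$ and $\lambda'\ge\lambda$, with at least one inequality strict. If no location has $\pi_i=\lambda$, then $\lambda'>\lambda$ and every positive rent falls.

**Proof.** See Appendix B.10.

Case (ii) runs opposite to the paradox of Sakai et al. (2024). Office attendance can only fall, and landlords can only lose.

## 6 Conclusions

We added the trip home to a single-bottleneck model in which workers choose their start times. A longer menu can then raise everyone's cost at fixed demand, unless $1/\beta=1+1/\gamma$. For $1/\beta>1+1/\gamma$ we obtained the exact worst case, and showed that every attractive insertion into a single-peaked equilibrium is harmful.

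Two cases remain open. For $1/\beta<1+1/\gamma$ we proved that the paradox occurs, but we did not determine its worst case. We also did not treat corridors with several active bottlenecks.

## Appendix A. List of Notation

| Symbol | Meaning |
|---|---|
| $S,\ d_k,\ X$ | menu, gaps, commuting demand |
| $u,\ v$ | morning and evening queueing delays |
| $x_k,\ y_k,\ \lambda$ | morning, evening and round-trip costs |
| $M_k,\ E_k$ | durations of the two queues in gap $k$ |
| $\omega_k$ | arrivals before $t_k$ minus departures before $t_k+H$ |
| $\ell,\ z_k$ | $\lambda/(2\delta)$ and $(y_k-\lambda/2)/\delta$ |
| $\kappa_0$ | $\kappa+\delta=(\gamma-\beta)/(\beta+\gamma)$ |
| $\eta$ | $\beta/(2+\gamma)=\phi/(\nu+1)$ |

With this notation, $\kappa_0\ell=\lambda/2+\kappa\ell$ and $R=1+(1-\eta)\kappa/(2\delta)$. We also use $\nu\gamma-\kappa=1$ and $\nu\beta+\kappa=1-\beta$. When only one gap is under discussion, we drop the index $k$ from $d,m,e,M,E,\Delta,G$.

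## Appendix B. Proof of Theorems and Lemmas

### B.1 Proof of Lemma 3.1

Let $\bar u,\bar v$ be the right sides of (5) with the maxima restricted to *used* start times, those with $N_k>0$. By (3), $u\ge\bar u$ and $v\ge\bar v$.

Nobody arrives in the open set $\{u>\bar u\}$, so it is empty by (2). Nobody leaves in $\{v>\bar v\}$, so $\dot v=-1$ there. The slopes of $\bar v$ are at least $-\beta$. Hence $v-\bar v$ would decrease on each component of this set, starting from zero, and so this set is also empty. By (3), including the unused start times does not change the maxima, which proves (5).

The slopes of $u$ lie in $[-\gamma,\beta]$ and those of $v$ in $[-\beta,\gamma]$. Therefore, for any real $s$, the minima in (3) with $s$ in place of $t_k$ equal $u(s)$ and $v(s)$.

Between consecutive used start times, $u+v$ is convex and equals $\lambda$ at both ends. Outside their range it is below $\lambda$. Thus $u+v\le\lambda$, and (4) gives $x_k+y_k=\lambda$ for all $k$.

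The equation $c(t-t_k)=x_k$ has at most two solutions, so morning flows vanish almost everywhere on $\{u=0\}$. The same holds in the evening. Integrating (2) gives the formulas for $X$. ∎

### B.2 Proof of Lemma 3.2

Let $f=u'-u$. Suppose that a commuter of the primed equilibrium has start time $s$ and arrives at $t$. Then $u'(s)=u'(t)+c(t-s)$ and $u(s)\le u(t)+c(t-s)$, so $f(s)\ge f(t)$. For a commuter of the unprimed equilibrium, likewise $f(t)\ge f(s)$.

Choose $a_1>a$ such that $U_1=\{f>a_1\}$ contains every start time lying in $U$. Since $u'>0$ on $U$, and $f$ is continuous with bounded support,
$$N'(U)\ge|U|>|U_1|\ge N(U).$$
For the evening, take $f=v'-v$. This function equals $a$ at both ends of each component of $U$, and $1+\dot v\ge1-\beta>0$. Hence
$$N'(U)\ge\int_U(1+\dot v')=\int_U(1+\dot v)>\int_{U_1}(1+\dot v)\ge N(U).\qquad∎$$

### B.3 Proof of Proposition 3.1

*Existence for given $\lambda>0$.* For $x\in[0,\lambda]^K$, put $y_k=\lambda-x_k$ and define $u,v$ by (5). Consider nonnegative flows that sum to $1_{\{u>0\}}$ and $(1+\dot v)1_{\{v>0\}}$, with the $k$th flow supported where the $k$th term attains the maximum in (5). Let $Z(x)$ be the set of resulting vectors $(\int q_k^M-\int q_k^E)_k$.

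The sets $Z(x)$ are nonempty, convex and uniformly bounded. If $x$ converges, then $u,v$ converge uniformly and the prescribed sums converge almost everywhere. Weak limits of the flows therefore remain admissible, so $Z$ has a closed graph.

Let $\Pi$ be the projection onto $[0,\lambda]^K$. Kakutani's theorem gives $x$ and $\zeta\in Z(x)$ with $x=\Pi(x-\zeta)$. If $0<x_k<\lambda$, then $\zeta_k=0$. If $x_k=0$, the projection gives $\zeta_k\ge0$, while $q_k^M=0$ gives $\zeta_k\le0$. The case $x_k=\lambda$ is symmetric. Thus $\zeta=0$.

The true minima in (3) are at least $x_k$ and $y_k$, with equality for used start times. We have therefore constructed an equilibrium with cost $\lambda$.

*Monotonicity.* Take two equilibria for $S$ with $\lambda'\le\lambda$. The sets $U=\{u'>u\}$ and $V=\{v-v'>\lambda-\lambda'\}$ contain the same start times. If $U\ne\emptyset$, Lemma 3.2 gives $N'(U)>N(U)$, so $V\ne\emptyset$. The lemma then also gives $N(V)>N'(V)$, a contradiction. Hence $u'\le u$, and in the same way $v'\le v$.

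So $\lambda$ determines $u$, $v$ and $X$. We also obtain $0\le x_k-x_k'\le\lambda-\lambda'$, so $X$ is continuous in $\lambda$ by (7). If $\lambda'<\lambda$, then $x_1'<x_1$ or $y_1'<y_1$, and hence $X'<X$. Finally, $\lambda/(2\delta)\le X\le K\lambda/\delta$. ∎

### B.4 Proof of Lemma 3.3

The bounds on $\Delta$ follow from the slopes of $v$. Let $k<K$. The $k$th and $(k+1)$st terms of (5), taken without positive parts, cross at
$$\tau^M=t_k+\frac{\beta d+\Delta}{\beta+\gamma},\qquad\tau^E=t_k+\frac{\gamma d-\Delta}{\beta+\gamma}.$$
The number of arrivals in $[t_k,\tau^M]$ is $(\beta M+\Delta)/(\beta+\gamma)$. The number of departures in $[t_k,\tau^E]$ is $(1-\beta)(\gamma E-\Delta)/(\beta+\gamma)$. Hence $G$ is the number of arrivals before $\tau^M$ minus the number of departures before $\tau^E$.

Suppose $\Delta>-\beta d$. For $t<\tau^M$, every morning term with index above $k$ lies strictly below the $k$th. So at most $N_1+\dots+N_k$ commuters arrive before $\tau^M$. For $t>\tau^E$, every evening term with index at most $k$ lies strictly below the $(k+1)$st. So at least $N_1+\dots+N_k$ commuters leave before $\tau^E$. Thus $G\le0$. If $\Delta<\gamma d$, the symmetric argument gives $G\ge0$.

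Substituting (6) and (7) into (8) gives the identities
$$G=\sigma_k-\kappa_0\ell-z_k-\phi(m-M)+\psi(e-E),\tag{10}$$
$$G=\sigma_{k+1}-\kappa_0\ell+z_{k+1}+(1-\phi)(m-M)-(1-\psi)(e-E),\tag{11}$$
$$G=\omega_{k+1}+(\nu+1)\Delta-(1-\phi)M+(1-\psi)E.\tag{12}$$
Directly from (6),
$$m+e=2\ell-\frac{\kappa_0\Delta}{\delta},\quad m-e=-z_k-z_{k+1},\quad x_{k+1}=\delta m-\phi\Delta,\quad y_{k+1}=\delta e+(1-\phi)\Delta.\tag{13}$$
The two queues have equal total duration, so $\sigma_K=y_K/\beta-x_K/\gamma=\kappa_0\ell+z_K$. By (10), $G_K=0$.

If $\Delta$ equals $-\beta d$ or $\gamma d$, then (6) shows that the gap is closed. So $G=0$ on every gap with a break. For later use, (10) and (11) then give
$$\begin{aligned}\text{evening break:}&\quad\sigma_k\ge\kappa_0\ell+z_k,\quad\sigma_{k+1}\le\kappa_0\ell-z_{k+1};\\ \text{morning break:}&\quad\sigma_k\le\kappa_0\ell+z_k,\quad\sigma_{k+1}\ge\kappa_0\ell-z_{k+1}.\end{aligned}\tag{14}$$
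∎

### B.5 Proof of Lemma 3.4

*Step 1: $z_k\ge0$ implies $\omega_k>0$.* Suppose that $z_k\ge0$ and $\omega_k\le0$. An evening break in gap $k$ would give $\sigma_k\ge\kappa_0\ell+z_k>\lambda/2+\delta z_k=y_k$. Hence $k<K$ and $E=d\ge M$.

By (9), either $\Delta=\gamma d$ or $\nu\Delta\ge\kappa d$, so $\Delta>0$. Therefore $z_{k+1}>0$ and $\omega_{k+1}=\omega_k+M-E-\Delta<0$. Repeating this argument leads to $k=K$, a contradiction.

*Step 2: $\sigma_k>\lambda/2$ for all $k$.* The sequence $\sigma_k$ can decrease only across a morning break. It thus suffices to check indices $k$ that follow such a break, including $k=1$. If $z_k\le0$, then (14) gives $\sigma_k\ge\kappa_0\ell>\lambda/2$. Otherwise, Step 1 gives $\sigma_k>y_k>\lambda/2$.

Steps 1 and 2 show that $\omega_k>0$ for all $k$. If $\Delta=\gamma d$, the gap is closed and $G=\omega_k+d>0$, contrary to (9). Hence $\Delta<\gamma d$ and $G\ge0$ on every gap.

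*Step 3: $\sigma_k\le\kappa_0\ell$.* Suppose that $\max_k\sigma_k>\kappa_0\ell$. Take a maximal block $t_j,\dots,t_l$ joined by closed gaps on which $\sigma$ attains its maximum.

The preceding gap is not closed and has $M\ge E$, so it has an evening break. Likewise, the following gap has a morning break. By (14), $z_j<0<z_l$.

Some closed gap $k$ in the block therefore has $z_k<0\le z_{k+1}$. There $\Delta>0$ and $G=0$, and (13) gives $d\le(m+e)/2\le\ell$. Thus
$$\sigma_k=y_k-\nu\Delta+\kappa d<\lambda/2+\kappa\ell=\kappa_0\ell,$$
a contradiction. ∎

### B.6 Proof of Proposition 3.2

Suppose first that $\kappa=0$. Set $x_k=y_k=\overline c_S(X)$ for all $k$. Each gap then has $M=E$. Its earlier start time receives the share $\phi$ of the morning flow and the share $\psi=\phi$ of the evening flow. So (1) holds, and $\lambda=2\overline c_S(X)$.

Now let $\kappa>0$. It suffices to prove $W_S(\ell/R)\le X\le W_S(\ell)$.

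*The inequality $X\le W_S(\ell)$.* Add (10) and (11), and apply Lemma 3.4. Since $2\psi-1\le1-2\phi=\kappa_0<1$, we obtain
$$-\Delta/\delta\le\kappa_0(m+e-M-E).$$
By (13), $m+e-2\ell\le m+e-M-E$. Hence $M+E\le2\min\{d,\ell\}$, and summing over the gaps proves the claim.

*The inequality $W_S(\ell/R)\le X$.* Put $L=\ell/R$, so that $\lambda=2\delta L+(1-\eta)\kappa L$. Put $\tilde d=\min\{d,L\}$ and define the potential
$$P_k=\begin{cases}(\sigma_k-\kappa_0L)^+&\text{if }y_k\ge\delta L,\\0&\text{otherwise.}\end{cases}$$
We show that $\tilde d-M\le P_k-P_{k+1}$ on every gap. Summing around the cycle then gives $W_S(L)\le X$. By (7), it is enough to prove:

(a) $\tilde d-M\le P_k$;

(b) if $y_{k+1}\ge\delta L$, then $\tilde d-E+\sigma_k-\kappa_0L\le P_k$.

*Proof of (a).* We may assume $m<\tilde d$. Then $M=m$ and $G=0$. With $w=E-m$, identity (12) reads
$$(\nu+1)\Delta=\kappa m-(1-\psi)w-\omega_{k+1}.\tag{15}$$
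Insert this into the first formula of (13). Using $\omega_{k+1}>0$, $m<L$ and $\kappa_0/(\nu+1)<1-\eta$, we find
$$m+e>2L+\chi w,\qquad\chi=\frac{(\gamma-\beta)(1+\gamma)}{\gamma(2+\gamma)}\in(0,1).$$
If $w<0$, then $e=E=m+w$, and this inequality forces $m>L$, which is false. So $w\ge0$ and $e>L$. Consequently, $w\ge\tilde d-m$.

Next, (15) gives $\Delta<\kappa L/(\nu+1)$. Hence
$$x_k=\delta m+(1-\phi)\Delta<\delta L+\frac{\gamma}{2+\gamma}\kappa L<\lambda-\delta L,$$
so $y_k>\delta L$.

Finally, $\sigma_k=\omega_{k+1}+\lambda-x_{k+1}+w$. By (13) and (15),
$$\sigma_k-\kappa_0L=(1-\eta)\omega_{k+1}+(\delta-\eta\kappa)(L-m)+\big(1-\eta(1-\psi)\big)w.$$
All three coefficients are positive, and the last two sum to $1+\delta-\delta/(2+\gamma)>1$. Both $L-m$ and $w$ are at least $\tilde d-m$. Thus $P_k\ge\tilde d-m$.

*Proof of (b).* If $y_k\ge\delta L$, then $e\ge L$ and $E\ge\tilde d$, so (b) holds.

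Otherwise, write $y_k=\delta L-a$ and $y_{k+1}=\delta L+b$, with $a>0$ and $b\ge0$. Then $\Delta=a+b>0$, so $G=0$. Since $\lambda\ge2\delta L$, we have $e\ge L-a/\beta$ and $m\ge L-b/\beta$. By (8), the left side of (b) equals
$$-a-\nu(a+b)+(1-\psi)(\tilde d-E)+\phi(\tilde d-M)+\kappa(\tilde d-L).$$
This is at most
$$a\Big(\frac{1-\psi}\beta-1-\nu\Big)+b\Big(\frac\phi\beta-\nu\Big)=-\frac{a+(1-\beta)b}{\beta+\gamma}\le0.\qquad∎$$

### B.7 Proofs of Theorem 1 and Corollary 5.1

If $g$ vanishes at all new start times, the old equilibrium remains an equilibrium. Otherwise, a new start time lies in an old gap with $\Delta_k>-\beta d_k$, because $u+v$ is constant on a gap with $\Delta_k=-\beta d_k$. Suppose, for a contradiction, that $\lambda'\le\lambda$.

*Step 1: the ends.* Let $\xi_1,\xi_K$ be the changes in $u$ at $t_1,t_K$, and let $\zeta_1,\zeta_K$ be the changes in $v$. Then $\xi_j+\zeta_j\le0$ for $j=1,K$.

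The old equilibrium has no breaks in finite gaps, and $X$ is fixed. By (7), the new morning and evening breaks in finite gaps have total lengths
$$b=\xi_1/\beta+\xi_K/\gamma\ge0\qquad\text{and}\qquad\zeta_K/\beta+\zeta_1/\gamma\ge0.$$
These inequalities give $\zeta_1\le-(\beta/\gamma)\zeta_K\le(\beta/\gamma)^2\zeta_1$. Since $\beta<\gamma$, we conclude that
$$\zeta_1\le0\le\zeta_K,\qquad\xi_K\le0.$$

*Step 2: a recursion.* The old $\sigma_k$ have a common value $\sigma$. Define
$$\Phi_d(y)=y+\max\{-\beta d,\ (\kappa d+y-\sigma)/\nu\},$$
which is strictly increasing in $y$. Lemmas 3.3 and 3.4 give $y_{k+1}=\Phi_{d_k}(y_k)$ for $k<K$, and $y_k<\sigma$ for all $k$.

In the new equilibrium, $\sigma'_1=\sigma+\xi_1/\beta-\zeta_1/\gamma$. Across a gap, $\sigma'$ falls by at most the length of the morning break. So on each finite gap $j$ of $S'$,
$$\sigma'_j-(d'_j-M'_j)\ge\sigma_1'-b=\sigma-(\zeta_1+\xi_K)/\gamma\ge\sigma.$$
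Hence $G'_j\ge\sigma-y'_j+\nu\Delta'_j-\kappa d'_j$, and (9) yields $y'_{j+1}\le\Phi_{d'_j}(y'_j)$.

*Step 3: splitting a gap.* Suppose that $a,a'>0$ and $\Phi_a(y)<\sigma$. We claim that
$$\Phi_{a'}(\Phi_a(y))\le\Phi_{a+a'}(y),\tag{16}$$
with strict inequality unless the right side equals $y-\beta(a+a')$.

If both steps use the first branch of the maximum, the left side is $y-\beta(a+a')$. In every other case, the left side is strictly below $y+(\kappa(a+a')+y-\sigma)/\nu$. Indeed, if the first step uses the second branch, the second increment is below $\kappa a'/\nu$. If only the second step uses it, the bound follows from $\Phi_a(y)<y$. This proves the claim.

On an old gap, $a\mapsto\Phi_a(y_k)$ is convex and below $\sigma$ at both $a=0$ and $a=d_k$. So (16) applies throughout the gap. Starting from $\zeta_1\le0$, induction gives $v'(t_k+a)\le\Phi_a(y_k)$ at every start time $t_k+a$ of $S'$ in the old gap $k$.

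The inequality becomes strict at the end of a split gap with $\Delta_k>-\beta d_k$, and it remains strict afterwards. Thus $\zeta_K<0$, contrary to Step 1. This proves Theorem 1.

*The corollary.* For $K=2$, (7) and (13) give $(M_1-E_1)+(m_1-e_1)=0$. The two terms cannot have opposite signs, so $m_1=e_1$ and $z_2=-z_1$.

If gap 1 has a break, it therefore has both breaks. Then (14), applied to both gaps, gives $z_1=z_2=0$. Hence $X=2m_1<2d$, which is excluded. So the equilibrium is single-peaked.

If $\Delta_1=-\beta d$, then $x_2=y_1=\delta X$ and $\sigma_1=\kappa_0X-d$. This gives $G_1=\kappa X-(2-\beta)d<0$, contrary to Lemma 3.4. Hence $-\beta d<\Delta_1<\gamma d$. The convex function $u+v$ is then not affine on $[0,d]$, so $g>0$ on $(0,d)$ and Theorem 1 applies. ∎

### B.8 Proof of Theorem 2

For $\kappa\ge0$, Proposition 3.2 gives
$$\lambda_{S'}\le2R\,\overline c_{S'}\le2R\,\overline c_S\le R\lambda_S.$$
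We now prove the lower bounds, allowing either sign of $\kappa$.

For positive integers $p$ and $J$, let $S=\{0,1,\dots,2pJ\}$ and $X=2pJ+1$. Assigning one unit of demand to each start time produces nonoverlapping queues, so $\lambda_S=2\delta$.

Let $S'\supset S$ consist of $J$ periods of length $2p$. Each period has $p$ *coarse* gaps of length $1$, followed by $p^2$ *fine* gaps of length $1/p$. From here on, unprimed symbols refer to the equilibrium for $S'$. Let $\Lambda$ be the supremum of $\lambda_{S'}(X)$ over $p$ and $J$. We may assume $\Lambda<\infty$. Fix $p>\Lambda/\min\{\beta,\gamma\}$.

*Step 1: a period without breaks.* By (7), the morning breaks in finite gaps have total length $m_K-1\le\Lambda/\delta$. The same bound holds in the evening. Some period therefore has total break length at most $2\Lambda/(\delta J)$.

Since $0\le y_k\le\Lambda$, this period contains a gap with $\Delta>-\beta d$ and a gap with $\Delta<\gamma d$. By (7) and (9), its values $\sigma_k$ are thus bounded independently of $J$.

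Let $J\to\infty$ along a subsequence. We obtain limit values $\lambda\le\Lambda$ and $y_k\in[0,\lambda]$ on one period. All its gaps are closed, $\sigma_k$ is a constant $\sigma$, and (9) still holds.

*Step 2: relaxation within a block.* By (9) and (12), $\Delta_k$ is the projection of $(\kappa d_k-\omega_{k+1})/(\nu+1)$ onto $[-\beta d_k,\gamma d_k]$. Also, $\omega_k=\omega_{k+1}+\Delta_k$. Reading a block of equal gaps $d$ from right to left, $\omega_k$ therefore approaches $\kappa d$ monotonically.

Let $\varepsilon=|\omega-\kappa d|$ at the second start time of the block. Each of the $p/d\ge p$ steps has size at least $\min\{\beta d,\gamma d,\varepsilon/(\nu+1)\}$. The total movement is at most $\Lambda$. Hence $\varepsilon\le(\nu+1)\Lambda/p$, and the same bound holds at the first start time.

*Step 3: two coarse gaps.* Let $p\to\infty$; the following statements hold up to $o(1)$. At both ends of the first coarse gap, $y=\sigma-\kappa$. Since this gap is closed,
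$$\lambda-\sigma+\kappa\ge\delta,\qquad\sigma-\kappa\ge\delta.$$
At the right end of the last coarse gap, $y=\sigma$. Across that gap, $\Delta=\kappa/(\nu+1)$, because this number lies in $(-\beta,\gamma)$. Since the gap is closed, (13) gives
$$\lambda-\sigma+\eta\kappa\ge\delta,\qquad\sigma-\frac{\gamma\kappa}{2+\gamma}\ge\delta.$$
Adding the second and third inequalities yields $\Lambda\ge2\delta+(1-\eta)\kappa=2\delta R$. Adding the first and fourth yields $\Lambda\ge2\delta-2\kappa/(2+\gamma)$. Since $\mathcal B\ge\Lambda/(2\delta)$, both lower bounds follow. ∎

### B.9 Proof of Theorem 3

*(i)* Put $D=\lambda'-\lambda$, and suppose that $D>\sum_{s\in S'\setminus S}g(s)$. At each $s\in S'$,
$$(u'-u)(s)+(v'-v)(s)=D+g(s),$$
where $g=0$ on $S$. For $0<a<D$, let $U=\{u'-u>a\}$ and $V=\{v'-v>D-a\}$.

For all but finitely many $a$, each start time lies in $U\cup V$. A start time $s$ lies in both sets only for $a$ in an interval of length $g(s)$. We can therefore choose $a$ so that each start time lies in exactly one of them. Lemma 3.2 then gives
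$$X=N'(U)+N'(V)>N(U)+N(V)=X,$$
a contradiction. The second inequality in (i) follows from $g\le\lambda$.

*(ii)* Let $\delta L$ be the $j$th largest value of $u'$ on $S$. Let $S_j\subset S$ consist of $j$ start times at which $u'\ge\delta L$. By (5), $X\ge W_{S_j}(L)$. If $L\ge\ell$, Proposition 3.2 gives
$$X\ge W_{S_j}(\ell)+L-\ell\ge W_S(\ell)-(K-j)\ell+L-\ell\ge X+L-(K-j+1)\ell.$$
In all cases, then, $L\le(K-j+1)\ell$. So $\sum_{s\in S}u'(s)\le\delta\ell K(K+1)/2$, and the same bound holds for $v'$. Adding the two gives $K\lambda'\le\lambda K(K+1)/2$.

*Sharpness.* We first solve a dense menu. Suppose that $t_1=0$, $t_K=D$, all finite gaps are at most $1$, and $D+1\le\kappa X$. Put
$$u(t)=[\delta X-c(t-D)]^+,\qquad v(t)=[\delta X-c(-t)]^+.$$
Both functions are positive on $[0,D]$, where $u+v=2\delta X-\beta D$.

Match arrivals and departures in order. A commuter who arrives at $a$ then leaves at the time $b$ that satisfies $b+v(b)-a=\kappa_0X-D$. Hence $b-a\ge\kappa X-D\ge1$.

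Assign this commuter a start time in $[a,b]$ if there is one. Otherwise $b<0$ or $a>D$, and we assign $t_1$ or $t_K$, respectively. Each assignment attains both minima in (3). Thus $\lambda=2\delta X-\beta D$, and each queue occupies an interval of length $X$.

Now take an integer $p\ge2$, and let $X=(n+1)p$ and $S'=\{1,\dots,X-1\}$. Obtain $S$ by deleting the $n$ multiples of $p$. Fix $\gamma$ and let $\beta\to0$, so that $\kappa\to1$ and $\delta/\beta\to1$.

For small $\beta$, the dense solution applies to $S'$. It also applies to each of the $n+1$ blocks of $S$ with demand $p$, and the queues of different blocks do not overlap. Therefore,
$$\frac{\lambda_{S'}}{\lambda_S}=\frac{2\delta X-\beta(X-2)}{2\delta p-\beta(p-2)}\longrightarrow\frac{(n+1)p+2}{p+2}.$$
This limit tends to $n+1$ as $p\to\infty$. For $p=2$, we have $K=n+1$ and the limit is $(K+1)/2$. ∎

### B.10 Proofs of Proposition 4.1 and Theorem 4

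With TLC, workers choose $h=1$ if $\pi_i>\lambda$ and $h=0$ if $\pi_i<\lambda$. They are indifferent if $\pi_i=\lambda$. The resulting nonincreasing demand correspondence crosses the continuous increasing function $\lambda_S$ exactly once. Equalizing utilities with $r_I=0$ gives the remaining formulas, with and without TLC. This proves the proposition and Theorem 4(i).

For (ii), suppose that $\lambda'<\lambda$. Then $X'\ge X$, so $\lambda'\ge\lambda_{S'}(X)>\lambda$, a contradiction. Hence $\lambda'\ge\lambda$.

If $\lambda'>\lambda$, the demand correspondence gives $X'\le X$, and every positive rent falls. If $\lambda'=\lambda$, then $X'<X$ because $\lambda_{S'}(X)>\lambda$. This requires a location with $\pi_i=\lambda$. In both cases, $\rho=\theta^R$. ∎

## Appendix C. Example of the Paradox

Let $\beta=1/2$, $\gamma=2$ and $X=388$. The following equilibria can be checked directly from (1), (2) and (5).

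| Menu | $N_k$ | $x_k$ | $y_k$ | $\lambda$ |
|---|---|---|---|---|
| $\{0,194\}$ | 194, 194 | 77.6, 77.6 | 77.6, 77.6 | 155.2 |
| $\{0,97,194\}$ | 169, 95, 124 | 75.4, 78.4, 86.4 | 86.4, 83.4, 75.4 | 161.8 |

The middle start time offers an apparent saving of $97$. Once workers respond, everyone pays $6.6$ more, an increase of $4.3\%$. The morning-only model predicts a one-way cost of $77.6$ for both menus.
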